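# How Fast Do Expectiles Collapse? A Universal Rate for Distributional Reinforcement Learning without Imputation

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments show that a distributional reinforcement learning algorithm which reuses its learnt expectiles as samples collapses to a point mass. We determine the rate of this collapse. With a continuum of expectiles, $n$ backups multiply the spread of a reward distribution by a factor of order $\lambda^n n^{-3/(2\alpha)}$, on top of discounting. The constants $\lambda=0.7569\ldots$ and $\alpha=4.5911\ldots$ are universal. The result holds for every nondegenerate reward with a finite moment of order greater than $\alpha$, and this threshold cannot be lowered. For symmetric rewards, the rescaled distributions converge to a single heavy-tailed shape. With $K$ expectiles, the decay exponent increases by $(1.7568\ldots+o(1))/\log^2K$. The same rates govern the Huber quantile update. The proofs identify the symmetric update with the branching process that generates preferential attachment trees, and reduce general rewards to symmetric ones through a new comparison principle.

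## 1 Introduction

Rowland et al. (2019) argue that distributional reinforcement learning (DRL) must keep statistics and samples apart. Their motivating example learns expectiles and then treats them as samples of the return. On a chain MDP, its learnt distributions shrink to a point within a few states. They propose imputation strategies as a remedy, and observe that the Huber quantile update of QR-DQN (Dabney et al., 2018) makes the same conflation. Jullien et al. (2025) document the collapse of both updates on Atari, and Zhang et al. (2026) propose a regulariser against it.

To our knowledge, the collapse itself has only been described empirically. We treat the naive update as a dynamical system and ask:

1. How fast does it collapse, and does the rate depend on the reward distribution?
2. What shape does the distribution take as it shrinks?
3. How much is gained by learning more expectiles?

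After fixing notation, we answer (2) for symmetric rewards, where the update has an exact solution in terms of a branching process (Section 3). This solution is unavailable for asymmetric rewards, because the mean drifts and couples the two tails. We answer (1) by trapping the spread of any trajectory between those of two symmetric trajectories (Sections 4.1 and 4.2). We answer (3) by comparison with compactly supported profiles (Section 4.3). Finally, we draw consequences for Huber quantiles and for general MDPs. Proofs are in the appendices.

## 2 Background

### 2.1 Expectiles and the naive update

All reward laws are assumed to have finite variance. A law is *nondegenerate* if it is not a point mass, and *symmetric* means symmetric about $0$. If $Z\sim\mu$, we write $B\mu$ for the law of $BZ$.

For $\tau\in(0,1)$, the expectile $e_\tau(\mu)$ (Newey & Powell, 1987) is the unique solution $e$ of
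$$\tau\,\mathbb E(Z-e)_+=(1-\tau)\,\mathbb E(e-Z)_+ .$$
For $K\ge2$, take the usual levels $\tau_k=(2k-1)/(2K)$ and define
$$\Phi_K\mu=\frac1K\sum_{k=1}^K\delta_{e_{\tau_k}(\mu)} .$$
Let $\Phi\mu=\Phi_\infty\mu$ be the law of $e_\tau(\mu)$ when $\tau$ is uniform on $(0,1)$. These maps commute with affine changes of variable and preserve nondegeneracy. The *naive expectile update* is $\eta\leftarrow\Phi_K\mathcal T^\pi\eta$, where $\mathcal T^\pi$ is the distributional Bellman operator.

Let $m$ be the mean of $\mu$, and put $U(t)=\mathbb E(Z-m-t)_+$. Jones (1994) observed that expectiles are the quantiles of an explicit law. In our notation, $Z'\sim\Phi\mu$ satisfies
$$\mathbb P(Z'-m>t)=\frac{U(t)}{t+2U(t)},\qquad t>0. \tag{1}$$

### 2.2 Delayed rewards

Consider a chain with states $1,2,\ldots$ and discount $\gamma\in(0,1]$. State $1$ pays a reward with law $\mu$ and terminates. State $n>1$ pays nothing and moves to $n-1$. The true return law at state $n$ is $\gamma^{n-1}\mu$, whereas naive dynamic programming converges to
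$$\eta_n=\gamma^{n-1}\Phi_K^n\mu .$$
The collapse is therefore a property of the iterates of $\Phi_K$.

**Definition 2.1 (Spread).** The *spread* of $\mu$ is its Wasserstein distance to the nearest point mass:
$$d(\mu)=\min_zW_1(\mu,\delta_z)=\min_z\mathbb E|Z-z| .$$

## 3 The collapse as a branching process

Small cases can be computed by hand. The map $\Phi_2$ multiplies the uniform law on $\{-1,1\}$ by $1/2$, and $\Phi_3$ multiplies the uniform law on $\{-1,0,1\}$ by $4/7$. One might hope that the factor tends to $1$ as $K$ grows, particularly since $\Phi$ has a fixed point of infinite variance (Koenker, 1993).

Power tails suggest a different answer. For a tail of index $p>1$, extreme expectiles are asymptotically $(p-1)^{-1/p}$ times the corresponding quantiles (Bellini et al., 2014). We will show that light-tailed rewards select the *smallest* of these factors. Let $c=0.27846\ldots$ solve $ce^{1+c}=1$, and put
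$$\lambda=e^{-c}=\min_{p>1}(p-1)^{-1/p},\qquad \alpha=1+\frac1c,\qquad s_n=\lambda^n n^{-3/(2\alpha)} .$$
The minimum is attained at $p=\alpha$.

### 3.1 An exact solution

Start a population with one ancestor, born at time $0$. Each individual independently draws $W\sim\mathrm{Exp}(1)$. It then has children at ages given by a Poisson process of intensity $We^t\,dt$ on $(0,\infty)$. Let $\mathbb G_n$ be generation $n$, and let $T_i$ be the birth time of individual $i$.

**Lemma 3.1.** *Let $\mu$ be symmetric, and give the individuals i.i.d. rewards $R_i\sim\mu$, independent of the population. If $Z_n\sim\Phi^n\mu$, then*
$$|Z_n|\overset{D}{=}\sup_{i\in\mathbb G_n}e^{-T_i}|R_i| .$$

By Kendall (1966), an equivalent description is that an individual with $j$ children has its next child at rate $j+1$. The family tree is thus a preferential attachment tree, and $c$ is the constant that Pittel (1994) found for its height. Lemma 3.1 is an analogue of McKean's (1975) representation of the Fisher–KPP equation. On a logarithmic scale, the collapse is a travelling front.

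### 3.2 The limiting shape

Equation (1) tells us which symmetric laws are merely rescaled by $\Phi$.

**Definition 3.2 (Profiles).** For $\rho\in(0,1)$, solve
$$U'(y)=-\frac{U(\rho y)}{\rho y+2U(\rho y)},\qquad U(0)=\tfrac12, \tag{2}$$
up to the first zero $y_*\in(0,\infty]$ of $U$. The *profile* $\nu_\rho$ is the symmetric law with $\mathbb P(Z>y)=-U'(y)$ for $0\le y<y_*$, and $\mathbb P(Z>y)=0$ for $y\ge y_*$.

**Lemma 3.3.** *Let $p\in(2,\alpha]$ and $\rho=(p-1)^{-1/p}$. Then $\Phi\nu_\rho=\rho\nu_\rho$, and $\nu_\rho$ has tail $\mathbb P(Z>y)=y^{-p+o(1)}$.*

**Theorem 3.4.** *Let $\mu$ be symmetric and nondegenerate, with a finite moment of some order $p>\alpha$. There is $C>0$ such that $s_n^{-1}\Phi^n\mu$ converges weakly to $C\nu_\lambda$. Moreover, $d(\Phi^n\mu)/s_n$ is bounded away from $0$ and $\infty$.*

Thus Gaussian, uniform and symmetric two-point rewards all acquire the same shape, and only a scale factor remembers the reward. That shape has a power tail even when the reward is bounded.

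The convergence in Theorem 3.4 comes from Lemma 3.1 and the theory of extremes of branching random walks (Aïdékon, 2013; Madaule, 2017; Ghosh & Mallein, 2026). The factor $n^{-3/(2\alpha)}$ is the logarithmic delay of Bramson (1978).

## 4 Analysing general rewards

### 4.1 Two comparison principles

Let $q(v)=\inf\{z:\mathbb P(Z>z)\le v\}$ be the upper quantile function of $\mu$. Define
$$\Lambda(a)=\int_0^a(q(v)-m)\,dv,\qquad H(a)=\int_0^a(q(v)-q(a))\,dv,\qquad \Gamma(a)=\Lambda(a)+\Lambda(1-a).$$
We add the law as a subscript when needed. Note that $d(\mu)=\Gamma(1/2)$. The function $H$ is the excess wealth transform (Shaked & Shanthikumar, 1998).

The first principle says that symmetric laws collapse at least as fast as any others.

**Lemma 4.1.** *Let $K\le\infty$. If $\nu$ is symmetric and $\Gamma_\mu\ge\Gamma_\nu$, then $\Gamma_{\Phi_K\mu}\ge\Gamma_{\Phi_K\nu}$.*

The opposite direction is harder. The dilation order is known to control gaps between expectiles on opposite sides of the mean (Eberl & Klar, 2021; see also Bellini et al., 2020). However, the mean moves after each backup, so we want control of the gaps on each side as well. We obtain it by imposing a shape condition on the larger law only.

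**Definition 4.2 (Domination and regularity).** Write $\mu\preceq\nu$ if $\Lambda_\mu\le\Lambda_\nu$ and $H_\mu\le H_\nu$ on $(0,1/2)$, and the same holds for the reflections of $\mu$ and $\nu$. A nondegenerate symmetric law is *regular* if $x\mapsto U(e^x)$ is log-concave.

Domination is transitive and implies $d(\mu)\le d(\nu)$.

**Lemma 4.3.** *Let $\nu$ be regular and $\mu\preceq\nu$. Then*
$$e_{\tau'}(\mu)-e_\tau(\mu)\le e_{\tau'}(\nu)-e_\tau(\nu)\qquad\text{for all }0<\tau<\tau'<1 .$$
*Consequently $\Phi_K\mu\preceq\Phi_K\nu$ for every $K\le\infty$. Furthermore, $\Phi\nu$ is regular.*

### 4.2 The universal rate

Together, these principles give our main result.

**Theorem 4.4.** *Let $\mu$ be any nondegenerate law with a finite moment of some order $p>\alpha$. There are $C_1,C_2>0$ such that, for all $n\ge1$,*
$$C_1\,\lambda^n n^{-3/(2\alpha)}\le d(\Phi^n\mu)\le C_2\,\lambda^n n^{-3/(2\alpha)} .$$

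Asymptotically, the ratio of learnt to true spread halves about every $2.5$ states, whatever the discount. The moment threshold cannot be lowered. For each $p\in(2,\alpha)$, Lemma 3.3 gives a law with all moments of order below $p$ that collapses at a strictly slower exponential rate.

### 4.3 Finitely many expectiles

A grid of $K$ levels cannot resolve tail probabilities much smaller than $1/K$. Brunet & Derrida (1997) discovered that such a cutoff changes the speed of a Fisher–KPP front by a term of order $1/\log^2K$. We prove the corresponding law for $\Phi_K$, without any symmetry assumption. Put
$$\chi=\tfrac12\pi^2c(1+c)=1.7568\ldots$$

**Theorem 4.5.** *For every $\xi\in(0,1)$ there is $K_0$ with the following property. For each finite $K\ge K_0$ and each nondegenerate $\mu$, there are $C_1,C_2>0$ such that, for all $n\ge1$,*
$$C_1\,\lambda^n\exp\Big(-\frac{(1+\xi)\chi\, n}{\log^2K}\Big)\le d(\Phi_K^n\mu)\le C_2\,\lambda^n\exp\Big(-\frac{(1-\xi)\chi\, n}{\log^2K}\Big).$$

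The contraction factor therefore tends to $\lambda$, and it does so slowly: to divide the remaining gap by four, one must square the number of expectiles. For exact quantiles, by contrast, the approximation error vanishes at rate $O(1/K)$ (Rowland et al., 2019).

### 4.4 Huber quantiles and general MDPs

The Huber quantile loss of width $\kappa$ is proportional to the expectile loss for errors of size at most $\kappa$. Discounting eventually brings a bounded reward into this regime.

**Corollary 4.6.** *On the chain of Section 2.2, let $\gamma<1$ and let $\mu$ be bounded and nondegenerate. Let $\eta_n$ be learnt using Huber quantiles of any width $\kappa>0$ in place of expectiles. Then $\gamma^{-n}d(\eta_n)$ obeys the bounds of Theorem 4.4 when $K=\infty$, and those of Theorem 4.5 when $K_0\le K<\infty$.*

In a general MDP, fresh randomness enters at every step. A cruder contraction estimate shows that the naive expectile update retains only a few steps' worth of it. Write $N(Z)=\|Z-\mathbb EZ\|_3$.

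**Proposition 4.7.** *Fix a finite MDP with bounded rewards, a discount $\gamma<1$, a policy $\pi$ and $K\le\infty$. Then $\Phi_K\mathcal T^\pi$ has a unique bounded fixed point $\eta$. Let $\hat Q(x,a)$ be the mean of $\eta(x,a)$. Let $\sigma$ be the maximum, over starting pairs, of $N(R_0+\gamma\hat Q(X_1,A_1))$, where $R_0$ is the first reward and $(X_1,A_1)$ is the next pair. Then every $\eta(x,a)$ has standard deviation at most $7\sigma$.*

For example, with one state and fair $\pm1$ rewards, the true standard deviation is $(1-\gamma^2)^{-1/2}$, while the learnt one never exceeds $7$.

## 5 Conclusion

Treating expectiles as samples destroys spread at a universal rate, set by the growth of preferential attachment trees. Adding expectiles recovers only a term of order $1/\log^2K$ in the exponent, so it cannot substitute for an imputation strategy.

Our results concern exact dynamic programming, and do not cover sampling noise or function approximation. For asymmetric rewards we have determined the rate but not the limiting shape. It would be interesting to know whether that shape exists and retains a skewness parameter, as stable laws do.

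# Appendices

## A Expectile identities

Let $\mu$ be nondegenerate and integrable. Put $S(t)=\mathbb P(Z-m>t)$ and $r(v)=v/(1-2v)$. For $r>0$, let $t_\mu(r)$ be the unique positive solution of $U(t)=rt$. Since $\mathbb E(m+t-Z)_+=U(t)+t$, the definition of expectiles gives
$$e_{1-v}(\mu)=m+t_\mu(r(v)),\qquad 0<v<\tfrac12 .$$
Solving for $v$ yields (1).

We have $U(t)=\max_{a\in[0,1]}(\Lambda(a)-at)$, with the maximum attained at $a=S(t)$. This gives the standard dual formula (cf. Bellini et al., 2014)
$$t_\mu(r)=\max_{a\in[0,1]}\frac{\Lambda(a)}{a+r}, \tag{3}$$
with the maximum attained at $a=S(t_\mu(r))$. In particular, $t_\mu$ is convex and tends to $0$ as $r\to\infty$. Wherever it is differentiable,
$$-t_\mu'(r)=\frac{t_\mu(r)}{S(t_\mu(r))+r}. \tag{4}$$

Reflecting $\mu$ replaces $\Lambda(a)$ by $\Lambda(1-a)$. For symmetric $\mu$, the maximum in (3) may therefore be restricted to $a\le1/2$. In general, adding (3) to its reflected version gives
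$$e_{1-v}(\mu)-e_v(\mu)\ge\max_{a\le1/2}\frac{\Gamma(a)}{a+r(v)},\quad\text{with equality if $\mu$ is symmetric.} \tag{5}$$

Write $[v]=\tau_k$ for $v\in[(k-1)/K,k/K)$, and $[v]=v$ if $K=\infty$. The upper quantile function of $\Phi_K\mu$ is $v\mapsto e_{1-[v]}(\mu)$.

**Lemma A.1.** *If $p>1$, $K\le\infty$ and $Z'\sim\Phi_K\mu$, then $\mathbb E|Z'-m|^p\le\mathbb E|Z-m|^p/(p-1)$.*

*Proof.* We have $r(v)\ge v$, and $t_\mu^p$ is decreasing and convex. Jensen's inequality on each cell gives
$$\mathbb E(Z'-m)_+^p\le\int_0^1t_\mu([v])^p\,dv\le\int_0^\infty t_\mu(r)^p\,dr=\int_0^\infty pt^{p-1}\frac{U(t)}t\,dt=\frac{\mathbb E(Z-m)_+^p}{p-1}.$$
Add the reflected inequality. ∎

## B Proofs

### B.1 Proofs of results from Section 3

**Proof of Lemma 3.1.** Given $W$, the number of children $i$ of the ancestor with $e^{-T_i}|R_i|>y$ is Poisson, with mean
$$W\int_0^\infty e^t\,\mathbb P(|R|>ye^t)\,dt=W\cdot\frac{2U(y)}y .$$
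Averaging over $W$, the probability that there are none is $y/(y+2U(y))$. By (1), this equals $\mathbb P(|Z_1|\le y)$. The general case follows by induction, using the independent subtrees of the ancestor's children. ∎

**Construction of the profiles.** Picard iteration gives a unique solution of (2) near $0$. Since $\rho<1$, successive integrations extend it uniquely up to $y_*$. The function $S=-U'$ starts at $1/2$, is positive, and decreases because $U(y)/y$ does. If $y_*=\infty$, then $U(\infty)=0$, since otherwise $S$ would be of order $1/y$ and so not integrable. Hence $\nu_\rho$ is well defined, and $U(y)=\mathbb E(Z-y)_+$ on $[0,y_*)$.

Let $v_*=S(y_*-)$. This is the mass at $y_*$ if $y_*<\infty$, and is $0$ otherwise. Equation (2) says that $U(\rho y)=r(S(y))\,\rho y$. Therefore
$$e_{1-v}(\nu_\rho)=\rho\,q(v)\ \text{ for } v_*<v\le\tfrac12,\qquad e_{1-v}(\nu_\rho)\ge\rho\,q(v)=\rho y_*\ \text{ for } v\le v_* . \tag{6}$$

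Put $b=-\log\rho$ and $x_*=\log y_*$. For $x<x_*$, define
$$u(x)=2S(e^x),\qquad V(x)=2e^{-x}U(e^x),\qquad h=u/V .$$
Then $V'=-(1+h)V$, and (2) becomes $u(x)=V(x-b)/(1+V(x-b))$. It follows that
$$h(x)=(1-u(x))\exp\Big(b+\int_{x-b}^xh\Big), \tag{7}$$
$$-\frac{u'(x)}{u(x)}=(1-u(x))\,(1+h(x-b)). \tag{8}$$

**Lemma B.1.** *The function $h$ is increasing. Hence every profile is regular.*

*Proof.* As a function of $y=e^x$, $h=yS(y)/U(y)$ is continuously differentiable, with value $0$ and derivative $1$ at $y=0$. So $h'(x)>0$ for all sufficiently negative $x$. By (7),
$$\frac{h'(x)}{h(x)}=h(x)-h(x-b)-\frac{u'(x)}{1-u(x)} .$$
At a first zero of $h'$, the right side would be positive, so there is no such zero. Regularity follows because $h(x)=-\frac{d}{dx}\log U(e^x)$. ∎

**Proof of Lemma 3.3.** Here $e^{bp}=p-1$. At a first point where $h=p-1$, equation (7) would give $h<e^{bp}$, a contradiction. So $h<p-1$ throughout, and $V$ cannot reach zero. Thus $y_*=\infty$, and (6) gives $\Phi\nu_\rho=\rho\nu_\rho$.

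By Lemma B.1, $h$ increases to a limit $p'-1$ with $1<p'\le p$. By (7), $\log(p'-1)/p'=b$. The left side is strictly increasing in $p'\in(1,\alpha]$, so $p'=p$. Now (8) gives $-u'/u\to p$, which is the tail estimate. ∎

We use the following published results. The integrability condition stated here is stronger than the one in the sources.

**Theorem B.2** (Madaule, 2017, Theorem 1.1 and Proposition 2.1; Ghosh & Mallein, 2026, Theorem 1.7). *Let $(P_i)$ be a supercritical, non-lattice branching random walk that survives almost surely. Individuals may have infinitely many children. Suppose that, with sums over the first generation,*
$$\mathbb E\sum e^{-P_i}=1,\qquad \mathbb E\sum P_ie^{-P_i}=0,\qquad \mathbb E\Big[\Big(\sum(1+P_i^2)e^{-P_i}\Big)^2\Big]<\infty .$$
*For $i\in\mathbb G_n$, put $\tilde P_i=P_i-\frac32\log n$. Let $\beta>1$.*

*(a) The sequence $\sum_{i\in\mathbb G_n}e^{-\beta\tilde P_i}$ is tight.*

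*(b) Let $(Y_i)$ be i.i.d. real random variables, independent of the walk, with $\mathbb P(Y\ge y)=O(e^{-\beta y})$. Then $\sum_{i\in\mathbb G_n}\delta_{Y_i-\tilde P_i}$ converges in law, in the vague topology, to an almost surely nonempty point process.*

**Proof of Theorem 3.4.** The law $\Phi\mu$ has no atoms, and it has a finite $p$th moment by Lemma A.1. Since $s_{n+1}/s_n\to\lambda$, we may replace $\mu$ by $\Phi\mu$, and so assume that $\mu(\{0\})=0$.

*Convergence.* Set $P_i=\alpha(T_i-cn)$ for $i\in\mathbb G_n$. The ancestor's children have mean intensity $e^t\,dt$, so
$$\mathbb E\sum e^{-P_i}=\frac{e^{\alpha c}}{\alpha-1}=ce^{1+c}=1,\qquad \mathbb E\sum P_ie^{-P_i}=\alpha\Big(\frac1{\alpha-1}-c\Big)=0 .$$
The last condition of Theorem B.2 follows from
$$\mathbb E\Big[\Big(\sum f(T_i)\Big)^2\Big]=\int_0^\infty f^2e^t\,dt+2\Big(\int_0^\infty fe^t\,dt\Big)^2 .$$

Take $Y_i=\alpha\log|R_i|$ and $\beta=p/\alpha$. By Lemma 3.1, $\alpha\log(|Z_n|/s_n)$ is distributed as $M_n=\sup_{i\in\mathbb G_n}(Y_i-\tilde P_i)$. Conditionally on the walk, a union bound gives
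$$\mathbb P\big(M_n>y\mid (P_i)\big)\le \mathbb E|R|^p\,e^{-\beta y}\sum_{i\in\mathbb G_n}e^{-\beta\tilde P_i}.$$
By (a), $\sup_n\mathbb P(M_n>y)\to0$ as $y\to\infty$. Together with (b), this shows that $M_n$ converges in law to the largest point of the limiting process, which is finite. Hence $Z_n/s_n$ converges in law to a symmetric variable $Z_\infty$ that is almost surely nonzero.

*Spread.* Taking $v=1/4$ and $a=1/2$ in (5) gives
$$\mathbb E|Z_n|=d(\Phi^n\mu)\le2\,q_{\Phi^{n+1}\mu}(1/4).$$
The right side is $O(s_n)$ by tightness. Fatou's lemma then gives $0<\mathbb E|Z_\infty|\le\liminf_n d(\Phi^n\mu)/s_n<\infty$.

*Identification of the limit.* Let $U_n(y)=\mathbb E(Z_n/s_n-y)_+$ and $U_\infty(y)=\mathbb E(Z_\infty-y)_+$. Along a subsequence, $U_n(0)\to U_\infty(0)+g$ for some finite $g\ge0$. Weak convergence gives $U_n(0)-U_n(y)\to U_\infty(0)-U_\infty(y)$, so $U_n(y)\to U_\infty(y)+g$ for every $y>0$. Passing to the limit in (1) yields
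$$\mathbb P(\lambda Z_\infty>y)=\frac{U_\infty(y)+g}{y+2U_\infty(y)+2g}.$$
The left side is integrable in $y$, so $g=0$. Thus $U_\infty$ solves the differential equation in (2) with $\rho=\lambda$. By scale invariance and uniqueness, $Z_\infty\sim C\nu_\lambda$ with $C=2U_\infty(0)$. ∎

### B.2 Proofs of results from Sections 4.1 and 4.2

**Proof of Lemma 4.1.** By (5), $e_{1-v}(\mu)-e_v(\mu)\ge e_{1-v}(\nu)-e_v(\nu)$ for all $v\le1/2$. For $a\le1/2$,
$$\Gamma_{\Phi_K\mu}(a)=\int_0^a\big(e_{1-[v]}(\mu)-e_{[v]}(\mu)\big)\,dv ,$$
and similarly for $\nu$. The result follows, since $\Gamma(a)=\Gamma(1-a)$. ∎

**Proof of Lemma 4.3.** We may assume that $\mu$ is nondegenerate. Fix $r>0$ and write
$$t=t_\mu(r),\qquad a=S_\mu(t),\qquad \bar t=t_\nu(r),\qquad \bar a=S_\nu(\bar t).$$
We claim that
$$\frac{t}{a+r}\le\frac{\bar t}{\bar a+r}. \tag{9}$$
Domination, including its reflected part, gives $\Lambda_\mu\le\Lambda_\nu$ on all of $[0,1]$. So $t\le\bar t$ by (3), which proves (9) when $a\ge\bar a$.

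Suppose that $a<\bar a$. Then $0<a<1/2$, since $U_\mu(t)=rt>0$ and $\bar a\le1/2$. Let $y=q_\nu(a)$. Then $S_\nu(y)\le a<\bar a$, so $w=y/\bar t>1$. Also $q_\mu(a)-m\le t$, and therefore
$$0<rt=U_\mu(t)\le H_\mu(a)\le H_\nu(a)=U_\nu(y).$$

Put $k=\bar a/r=\bar t\,S_\nu(\bar t)/U_\nu(\bar t)$. Regularity says that $zS_\nu(z)/U_\nu(z)$ is nondecreasing in $z>0$ while $U_\nu(z)>0$. Hence
$$\frac{S_\nu(y)}{U_\nu(y)}\ge\frac{k}{y},\qquad U_\nu(y)\le U_\nu(\bar t)\,w^{-k}=r\bar t\,w^{-k}.$$
Combining these bounds with the weighted AM–GM inequality,
$$\frac{a+r}{rt}\ge\frac{S_\nu(y)+r}{U_\nu(y)}\ge\frac{kw^{-1}+w^k}{\bar t}\ge\frac{k+1}{\bar t}=\frac{\bar a+r}{r\bar t}.$$
This proves (9).

By (4), $-t_\mu'\le-t_\nu'$ almost everywhere. Integrating proves the gap inequality for levels in $[1/2,1)$. Reflection proves it on $(0,1/2]$, and addition covers the remaining pairs of levels.

Every increment of the quantile function of $\Phi_K\mu$ is thus at most the corresponding increment for $\Phi_K\nu$. Both $H(a)$ and
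$$\Lambda(a)=\int_0^a\!\int_a^1(q(v)-q(v'))\,dv'\,dv$$
are integrals of such increments. The same applies to the reflected laws, so $\Phi_K\mu\preceq\Phi_K\nu$.

It remains to prove regularity. For any symmetric law, put
$$u(x)=\mathbb P(|Z|>e^x),\qquad V(x)=2e^{-x}U(e^x)=\int_0^\infty u(x+t)e^t\,dt .$$
Regularity is log-concavity of $V$. Marginals of log-concave functions are log-concave (Prékopa's theorem), so log-concavity of $u$ implies regularity. By (1), $u_{\Phi\nu}=V_\nu/(1+V_\nu)$. This is log-concave because $z\mapsto z-\log(1+e^z)$ is increasing and concave. ∎

**Proof of Theorem 4.4.** For the lower bound, let $\nu_-$ be uniform on $\{\pm d(\mu)\}$. Concavity gives $\Gamma_\mu(a)\ge2a\,d(\mu)=\Gamma_{\nu_-}(a)$ for $a\le1/2$. Iterating Lemma 4.1 yields $d(\Phi^n\mu)\ge d(\Phi^n\nu_-)$.

For the upper bound, let $\nu_+$ be symmetric with $\mathbb P(|Z|>y)=\min\{1,(B/y)^p\}$. Its function $u$ is log-concave, so it is regular. For $a<1/2$,
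$$\Lambda_{\nu_+}(a)=pH_{\nu_+}(a)=\frac{p}{p-1}\,2^{-1/p}B\,a^{1-1/p}.$$
For $Z\sim\mu$, Hölder's inequality gives
$$\Lambda_\mu(a)\le a^{1-1/p}\|Z-m\|_p,\qquad H_\mu(a)\le a^{1-1/p}\|Z-q_\mu(1/2)\|_p,$$
and likewise for $-Z$. So $\mu\preceq\nu_+$ for large $B$. Iterating Lemma 4.3 yields $d(\Phi^n\mu)\le d(\Phi^n\nu_+)$.

Theorem 3.4 applies to both $\nu_-$ and $\nu_+$, which completes the proof. ∎

### B.3 Proofs of results from Section 4.3

We first describe the profiles with $\rho$ slightly below $\lambda$, using the notation of Section B.1. The comparison functions below correspond to the damped sine waves of Brunet & Derrida (1997).

**Lemma B.3.** *Let $\rho=e^{-b}$ with $b=c+\varepsilon$, and put $\ell=\alpha^{-1}\sqrt{\chi/\varepsilon}=\pi c/\sqrt{2\alpha\varepsilon}$. As $\varepsilon\downarrow0$:*

*(i) $x_*\sim\ell$, and $-u'(x)/u(x)\to\alpha$ uniformly for $x/\ell$ in compact subsets of $(0,1)$;*

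*(ii) $-\log u(s\ell)\sim\alpha s\ell$ for each $s\in(0,1)$;*

*(iii) $-\log v_*\sim\alpha\ell$.*

*Proof.* Given $G$ with $bG>1/e$, choose $\theta\in(0,\pi)$ such that
$$\frac{\theta}{\sin\theta}\,e^{-\theta\cot\theta}=bG .$$
For any $x_1$, put $\psi=\theta(x_1-x)/b$ and
$$k(x)=\frac\theta b(\cot\theta+\cot\psi)=\frac{\theta}{b\sin\theta}\cdot\frac{\sin(\psi+\theta)}{\sin\psi}.$$
This function increases from $-\infty$ to $\infty$ on $(x_1-\pi b/\theta,\,x_1)$. It vanishes at distance $b$ from the left endpoint. To the right of that zero,
$$\int_{x-b}^xk=\theta\cot\theta+\log\frac{\sin(\psi+\theta)}{\sin\psi},\qquad\text{so}\qquad k(x)=G\exp\int_{x-b}^xk . \tag{10}$$

We use $G_-=(1-\varepsilon^2)e^b$ and $G_+=e^b$, with corresponding functions $k_\pm$ and right endpoints $x_1^\pm$. In both cases $1+\log(bG)=\alpha\varepsilon+O(\varepsilon^2)$. Also $1+\log(\theta/\sin\theta)-\theta\cot\theta$ is increasing and equals $\theta^2/2+O(\theta^4)$. Hence $\theta^2\sim2\alpha\varepsilon$ and $\pi b/\theta\sim\ell$.

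*Lower bound on $h$.* Since $U\le1/2$, we have $V(x)\le e^{-x}$. Thus $u(x)\le\varepsilon^2$ for $x\ge x_0:=b+2\log(1/\varepsilon)$. Position $k_-$ so that its zero is $x_0$; then $x_1^-\sim\ell$. Up to $x_0$ we have $h>0\ge k_-$. At a first later contact, (7) and (10) would give
$$h(x)\ge G_-\exp\int_{x-b}^xh>k_-(x),$$
a contradiction. So $h>k_-$ wherever both are defined. In particular, $x_*\le x_1^-$.

*Upper bound on $h$.* Since $U(y)\ge(1-y)/2$, we have $x_*\ge0$, and $h\le1$ for $x\le-1$. Position $k_+$ so that $k_+(-2)=2$. At that point $\cot\psi=(2b-\theta\cot\theta)/\theta\to-\infty$, because $2c<1$. Thus $\psi\to\pi$ there, and $x_1^+\sim\ell$.

We have $h<k_+$ on $[-2,-1]$. The same first-contact argument extends this inequality to the right for as long as both functions are defined. Since $V(x_*-)=0$, the function $h$ is unbounded near $x_*$, and therefore $x_*\ge x_1^+$.

*Conclusions.* We have shown that $x_*\sim\ell$. When $x/\ell$ stays in a compact subset of $(0,1)$, both phases $\psi$ stay away from $0$ and $\pi$. So $k_\pm$, and hence $h$, tend uniformly to $1/c=\alpha-1$. Equation (8) gives (i).

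Next, $-\log V(x)=O(1)+\int_{-1}^x(1+h)$, and $h$ is positive and increasing. It follows that $-\log V(s\ell+O(1))\sim\alpha s\ell$, which gives (ii).

For (iii), we must control the final stretch before $x_*$. For $1\le x<x_*-b/2$,
$$V(x)\ge\tfrac b2\,u(x+\tfrac b2)\ge\tfrac b4\,V(x-\tfrac b2).$$
So $-\log V$ increases by at most $\log(4/b)$ over each step of length $b/2$. Between $s\ell$ and $x_*-b$, it therefore increases by at most $C(1-s)\ell+o(\ell)$, for an absolute constant $C$. Letting $s\uparrow1$ gives $-\log V(x_*-b)\sim\alpha\ell$. Finally, $2v_*=V(x_*-b)/(1+V(x_*-b))$. ∎

**Proof of Theorem 4.5.** In each part, $\nu=\nu_\rho$ with $\rho=e^{-c-\varepsilon}$, and $q,\Lambda,H$ without subscripts refer to $\nu$. The required size of $K$ will depend only on $\xi$.

*Lower bound.* Take $\varepsilon=(1+\xi/2)\chi/\log^2K$. By Lemma B.3(iii), $Kv_*$ grows at least as a positive power of $K$.

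For $v<1/2$ we have $q([v])\ge q(v+1/(2K))_+$. Hence, for $a\le1/2$,
$$\int_0^aq([v])\,dv\ge\Lambda(a)-\frac{y_*}{2K}.$$
If $a\ge v_*/2$, then $\Lambda(a)\ge y_*v_*/2$, so the relative loss is at most $1/(Kv_*)$. If $a\le v_*/2$, there is no loss, since $q([v])=q(v)=y_*$ on $(0,a)$. Together with (6), this gives
$$\Gamma_{\Phi_K\nu}\ge\rho'\,\Gamma_\nu,\qquad \rho'=\rho\Big(1-\frac1{Kv_*}\Big).$$

On $[0,1/2]$ we have $\Gamma_\mu(a)\ge2a\,d(\mu)$ and $\Gamma_\nu(a)\le2ay_*$. So $\Gamma_\mu\ge B\Gamma_\nu$ for some $B>0$. Lemma 4.1 and induction give $d(\Phi_K^n\mu)\ge B(\rho')^nd(\nu)$. For large $K$ we have $\rho'\ge\lambda\exp(-(1+\xi)\chi/\log^2K)$, as required.

*Upper bound.* Take $\varepsilon=(1-\xi)\chi/\log^2K$. Now $Kv_*\to0$. By (6), for large $K$,
$$\Phi_K\nu=\rho\hat\nu,\qquad\text{where}\quad\hat\nu=\frac1K\sum_{k=1}^K\delta_{q(\tau_k)} .$$
We will show that $\hat\nu\preceq\nu$. The idea is that the tail lost in the outermost cell outweighs the rounding error in any other cell.

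Let $y_K=q(1/K)$ and $x_K=\log y_K$. By Lemma B.3(ii), $x_K/\ell\to\sqrt{1-\xi}$. By (i), $q(w/K)/y_K\to w^{-1/\alpha}$ for each $w>0$. Define
$$D=K\int_0^{1/K}q(v)\,dv-q(\tau_1).$$
Fatou's lemma gives $\liminf_K D/y_K\ge1+c-2^{1/\alpha}=0.1154\ldots$. So for large $K$,
$$D\ge0.11\,y_K . \tag{11}$$

We also claim that, for large $K$,
$$v\,|q'(v)|\le0.22\,y_K\qquad\text{for }1/K\le v<1/2 . \tag{12}$$
With $x=\log q(v)\le x_K$, the left side equals $e^xu(x)/|u'(x)|$. If $x\ge x_K-2$, this is at most $(1/\alpha+o(1))y_K$, and $1/\alpha<0.218$. If $x<x_K-2$, then (8) bounds it by
$$\frac{e^x}{1-u(x)}=e^x(1+V(x-b))\le e^x+e^b\le(e^{-2}+o(1))\,y_K .$$
This proves (12).

The function $q$ is convex on $(v_*,1/2]$. Indeed, by (3) and (6), it is a maximum of nonnegative multiples of the convex functions $v\mapsto(1-2v)/(a+(1-2a)v)$, with $a\le1/2$. Applying Jensen's inequality on every cell except the first gives
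$$\Lambda_{\hat\nu}(j/K)\le\Lambda(j/K)-D/K,\qquad 1\le j\le K/2 . \tag{13}$$
Both functions vanish at $0$ and are symmetric about $1/2$. Since $\Lambda_{\hat\nu}$ is linear on each cell and $\Lambda$ is concave, $\Lambda_{\hat\nu}\le\Lambda$ everywhere.

Now let $a<1/2$ lie in $[j/K,(j+1)/K)$. If $j=0$, then $H_{\hat\nu}(a)=0$. Otherwise $\tau_{j+1}\le1/2$, and convexity gives $q(\tau_{j+1})\ge q(j/K)-|q'(j/K)|/(2K)$. By (11)–(13),
$$H_{\hat\nu}(a)=\Lambda_{\hat\nu}(j/K)-\frac jK\,q(\tau_{j+1})\le H(j/K)-\frac DK+\frac{0.11\,y_K}{K}\le H(j/K)\le H(a).$$
Thus $\hat\nu\preceq\nu$, that is, $\Phi_K\nu\preceq\rho\nu$.

To start the induction, note that $\Phi_K\mu$ has $K$ equally weighted atoms. For this law and its reflection, the excess wealth is bounded and vanishes on $(0,1/K)$, and the function $\Lambda_{\Phi_K\mu}(a)$ is $O(a)$. For $\nu$, we have $H(1/K)>0$ and $\Lambda(a)\ge2a\Lambda(1/2)$ on $[0,1/2]$. So $\Phi_K\mu\preceq B\nu$ for some $B$.

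By Lemma B.1, every positive multiple of $\nu$ is regular. Lemma 4.3, transitivity and induction now give $\Phi_K^n\mu\preceq B\rho^{n-1}\nu$. Taking spreads completes the proof. ∎

### B.4 Proofs of results from Section 4.4

**Proof of Corollary 4.6.** A Huber $\tau$-quantile $z$ solves
$$\tau\,\mathbb E\min\{(Z-z)_+,\kappa\}=(1-\tau)\,\mathbb E\min\{(z-Z)_+,\kappa\}.$$
Every solution lies in the convex hull of the support. The same $z$ cannot solve this equation at two different levels unless $Z=z$ almost surely. So each $\eta_n$ is nondegenerate, and its support has diameter at most $\gamma^{n-1}$ times that of $\mu$.

From some index $n_0$ on, this diameter is at most $\kappa$. The equation above then defines the expectile, so $\eta_n=\gamma^{n-n_0}\Phi_K^{n-n_0}\eta_{n_0}$. Apply Theorem 4.4 or Theorem 4.5 to $\eta_{n_0}$. ∎

**Proof of Proposition 4.7.** Expectiles are monotone and translation equivariant, so $\Phi_K$ is nonexpansive in $W_\infty$. Hence $\Phi_K\mathcal T^\pi$ is a $\gamma$-contraction in the supremum-$W_\infty$ metric, which gives the unique bounded fixed point.

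We use a recentring inequality; see Pinelis (2013) for sharp constants. For all real $x$,
$$|x|^3+\tfrac{17}2x\le\tfrac43|x+1|^3 .$$
There are three cases to check.

- For $x\ge0$, the difference between the two sides is at least $4x^2-\frac92x+\frac43>0$.
- For $-\frac83\le x\le0$, the left side is nonpositive.
- For $x=-s\le-\frac83$, the difference is $\frac13s(s-6)^2+\frac s2-\frac43\ge0$.

Taking expectations at $x=(Y-\mathbb EY)/\mathbb EY$ gives $N(Y)^3\le\frac43\mathbb E|Y|^3$; this is trivial if $\mathbb EY=0$. Apply it to $Y=Z'-m$, where $Z'\sim\Phi_K\mu$, and use Lemma A.1 with $p=3$. We obtain
$$N(Z')\le(2/3)^{1/3}N(Z)\le\tfrac78N(Z).$$

Let $M=\max_{x,a}N(\eta(x,a))$. The Bellman target is the sum of $R_0+\gamma\hat Q(X_1,A_1)$ and a centred variable whose $L^3$ norm is at most $\gamma M$. By Minkowski's inequality, $M\le\frac78(\sigma+\gamma M)$, and so $M\le7\sigma$. The standard deviation of each $\eta(x,a)$ is at most $M$. ∎
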